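# HOW MUCH A FAITHFUL TWIN MUST KNOW TO BEAT THE RETEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Digital twins are asked both to predict individuals and to reproduce the answers of the population. Under stable propensities, the best accuracy of a predictor that sees an earlier answer lies between retest agreement and the bound of Cover and Hart. We study, under the same assumption, what the second demand does to the ceiling. Call a twin $\ell$-faithful if it reproduces every cross-table of $\ell\ge2$ of the $d$ questions, and let $I$ be the mutual information between its answers and its person. We bound the accuracy of every such twin by an explicit curve in $\lambda=I/(r\log(d/r))$, $r=\lfloor\ell/2\rfloor$, up to an error that vanishes as $d/\ell$ grows. The curve starts at retest agreement and reaches the Cover–Hart bound at $\lambda=1$. For binary questions and $\ell=d^{o(1)}$, it is the exact limit of the largest accuracy over populations with a given retest agreement. For any fixed number of options, retest agreement is asymptotically a ceiling for all populations exactly when $I=o(\ell\log(ed/\ell))$. For a single population, as first the number of questions and then the information grows, the ceiling tends to a sum of eigenvalues that one wave identifies. The main proof encodes answers in density matrices and exchanges human for synthetic answers one block at a time.

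## 1 INTRODUCTION

Synthetic respondents built from language models are judged in two ways. Individual accuracy is reported as a share of the agreement of people with their own retest (Park et al., 2026; Toubia et al., 2025). Fidelity is checked by comparing answer distributions and associations with those of the human sample (Argyle et al., 2023; Ahn et al., 2026). A panel of twins that is to stand in for a panel of people needs both.

Anonymous (2026) shows that the first practice lacks a general justification. Copying an earlier answer already attains the retest agreement $a$. With $k$ options, a predictor that knows the person's propensities may reach $g_k(a)=\frac1k\big(1+\sqrt{(k-1)(ka-1)}\big)$. The interval $[a,g_k(a)]$ is their retest bracket. They recover $a$ as a ceiling for one mechanism, a replica that samples from the correct conditional distribution.

This leaves open the ceiling for the twins that researchers want, which may use any mechanism but must look like the population. A predictor beats the retest by answering more consistently than its person does, and extra consistency tends to inflate the associations between questions. Can a twin take the gain and leave the cross-tables intact?

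It can, but only with enough information about the person, and we find how much. All results assume stable propensities and a common number of options.

- **A ceiling curve.** Theorem 1 bounds the accuracy of any twin by its information and its distortion of cross-tables, with an error term of order $1/\log(2d/\ell)$ added to retest agreement. It places no restriction on the latent structure of the population or on how the twin generates answers.
- **Exactness.** For binary questions and $2\le\ell=d^{o(1)}$, suitable populations attain the whole curve in the limit (Theorem 2). The two ends of the bracket are thus the ceilings of faithful twins with little and with much information.
- **When the retest is a ceiling.** For a fixed number of options and all orders $2\le\ell\le d$, faithful twins are asymptotically held to retest agreement in every population exactly when $I=o(\ell\log(ed/\ell))$ (Corollary 1).
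- **A ceiling from one wave.** For a given population, many questions and large but bounded information, the two-way tables of one wave determine the ceiling up to a vanishing error, and a replica approaches it (Theorem 3).

## 2 RELATED WORK

**Ceilings from repeated answers.** The bracket of Anonymous (2026) rests on the nearest-neighbor inequality of Cover & Hart (1967), and Ahn et al. (2026) give a ceiling for explained variance. Neither bound uses the joint distribution of the predictions. Suchecki & Florès (2026) report that synthetic answers are more determined by the persona than human answers are, which is the kind of excess consistency that our bounds limit.

**Accuracy against realism.** Blau & Michaeli (2018; 2019) formalized the trade-off between distortion, realism and information rate. Its coding theory, surveyed by Chen & Khisti (2026), mostly treats independent source symbols and constrains either single symbols or the full joint law. Hamdi et al. (2025) study an algorithmic notion of realism. We allow arbitrary dependence between a person's propensities and constrain tables of any order. We know of no earlier determination of the trade-off in this setting.

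**Limited independence.** A vector of $d$ unbiased bits, any $2r$ of which are independent, needs at least $\binom dr$ support points (Rao, 1947; Alon et al., 1986) and entropy at least $\log\binom dr$ (Gavinsky & Pudlák, 2015). These bounds concern a product distribution. Theorem 1 recovers their leading term as a special case and applies to every mixture of product distributions. Our extremal populations use the known constructions that match these bounds.

**Borrowed methods.** Applying quantum information inequalities to classical strings follows Kerenidis & de Wolf (2004). Exchanging one block at a time is the standard hybrid argument. Proposition 1 uses the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012). Theorem 3 is related to the distinction between communality and reliability in factor analysis (Thurstone, 1947).

## 3 FAITHFUL TWINS OF INDIVIDUAL RESPONDENTS

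**Persons.** A random person answers $d$ items with $k\ge2$ options each, giving $Y\in[k]^d$. We use the model of Anonymous (2026).

**Assumption 1** (Stable propensity)**.** The person has a latent state $\theta$ in a standard Borel space. Given $\theta$, answers are independent across items and occasions, and every answer to item $i$ has distribution $\pi_i=\pi_i(\theta)$.

Retest agreement is then $a=\frac1d\sum_i\mathbb E\|\pi_i\|^2$. Unmarked vector norms are Euclidean, and logarithms are natural.

**Twins.** A twin is any random $\hat Y\in[k]^d$ such that, for each $i$, $\hat Y_i$ and $Y_i$ are independent given $\theta$. It may use earlier answers to the same items, answers already revealed in a closed loop, its own previous outputs, or $\theta$ itself. Its accuracy and information are

$$\mathrm{acc}=\frac1d\sum_i\Pr(\hat Y_i=Y_i),\qquad I=I(\theta;\hat Y).$$

If the twin depends on the person only through a discrete persona $X$, then $I$ is at most the Shannon entropy $H(X)$.

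**Faithfulness.** A *score of order $\ell$* is a function $f:[k]^d\to[0,1]$ that is a sum of real terms, each depending on at most $\ell$ answers. The distortion of the twin is

$$\varepsilon_\ell=\sup_f\big|\mathbb Ef(\hat Y)-\mathbb Ef(Y)\big|,$$

with the supremum over such scores. The twin is *$\ell$-faithful* if $\varepsilon_\ell=0$, that is, if any $\ell$ of its answers have the same joint distribution as the human answers. This condition concerns the population as a whole and does not involve $\theta$.

**Scale.** We correct for guessing by writing

$$\kappa=\frac{ka-1}{k-1},\qquad c=\frac{k\,\mathrm{acc}-1}{k-1}.$$

On this scale the bracket $[a,g_k(a)]$ becomes $[\kappa,\sqrt\kappa]$.

## 4 A CEILING CURVE FOR FAITHFUL TWINS

For $\kappa,\lambda\in[0,1]$ define the continuous function

$$F(\kappa,\lambda)=\begin{cases}\sqrt{\kappa\lambda}, & \kappa\le\lambda/4,\\[2pt] \kappa+\lambda/4, & \lambda/4\le\kappa\le1-3\lambda/4,\\[2pt] 1-\lambda+\sqrt{\lambda(\kappa+\lambda-1)}, & \kappa\ge1-3\lambda/4.\end{cases}$$

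It satisfies $F(\kappa,0)=\kappa$ and $F(\kappa,1)=\sqrt\kappa$.

**Theorem 1** (Ceiling curve)**.** *Let $2\le\ell\le d$ and $r=\lfloor\ell/2\rfloor$. Under Assumption 1, every twin satisfies*

$$c\le F\big(\min\{1,\kappa+\delta\},\lambda\big)\le\kappa+\frac\lambda4+\delta,$$

*where*

$$\lambda=\min\Big\{1,\frac{I}{r\log(d/r)}\Big\},\qquad\delta=\varepsilon_\ell+\frac{5}{2\log(d/r)}.$$

*Proof sketch.* Encode $r$ blocks of answers as unit vectors. The second-moment matrix of their tensor product depends only on tables of order $2r$, so a faithful twin gives it the same von Neumann entropy as the humans do. Exchange the human blocks for the twin's one at a time, keeping each new block with probability $p$. Strong subadditivity controls each step, and the steps add up to

$$\kappa-2pc+p^2+\delta\ \ge\ (1-\lambda)\min\{p,1-p\}^2.\tag{1}$$

Optimizing over $p$ gives $F$. Appendix A.3 has the full proof. □

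Let $C_{k,d,\ell}(\kappa,I)$ be the supremum of $c$ over all populations that satisfy Assumption 1 with corrected retest agreement $\kappa$, and all their $\ell$-faithful twins with information at most $I$.

**Theorem 2** (The curve is exact)**.** *Fix $\kappa\in[0,1]$ and let $d\to\infty$. Suppose that $k=2$ and $2\le\ell=d^{o(1)}$, or that $k$ is a fixed prime power and $\ell=2$. If $I\ge\log3$ and $I/(\lfloor\ell/2\rfloor\log d)\to\lambda\in[0,\infty]$, then*

$$C_{k,d,\ell}(\kappa,I)\ \longrightarrow\ F\big(\kappa,\min\{1,\lambda\}\big).$$

**Reading the curve.** The unit $\lfloor\ell/2\rfloor\log d$ is, for even $\ell$, about half the logarithm of the number of tables that the twin must match. For binary items with retest agreement 0.75, the limit on the scale of accuracy is:

| $\lambda$ | 0 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|
| Ceiling | 0.750 | 0.781 | 0.813 | 0.842 | 0.854 |

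The extremal populations combine the two readings of unstable answers that Anonymous (2026) places at the ends of the bracket. Some persons always repeat themselves or answer at random (Converse, 1964). A share $\lambda$ errs around modal answers (Achen, 1975), and their twins report those modal answers. The removed errors go unnoticed because any $\ell$ modal answers are independent and uniform across these persons.

**Short questionnaires.** The term $\delta$ is small only when $d/\ell$ is large. The next bound loses the logarithm but has no such term.

**Proposition 1.** *Let $q_i=\Pr(\hat Y_i=\cdot\mid\theta)$. Under Assumption 1, every twin and every $1\le\ell\le d$ satisfy*

$$\mathrm{acc}+\frac1{2d}\sum_i\mathbb E\|q_i-\pi_i\|^2\ \le\ a+\frac I{2\ell}+\varepsilon_\ell.$$

For example, a twin with 1,000 possible personas that reproduces the joint law of 100 answers exceeds retest agreement by less than 3.5 points. The proposition also gives the usual normalization a meaning. If $I/\ell$ and $\varepsilon_\ell$ are small, a twin can approach 100% of retest agreement only by approaching the propensities of its own person.

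**Corollary 1** (When the retest is a ceiling)**.** *Fix $k\ge2$ and $\kappa\in(0,1)$. Let $d\to\infty$ with arbitrary $2\le\ell\le d$ and $I\ge\log3$. Then $C_{k,d,\ell}(\kappa,I)\to\kappa$ if and only if $I=o\big(\ell\log(ed/\ell)\big)$.*

Beating the retest by a fixed margin thus takes information of order $\log d$ under two-way tables and of order $d$ under the full joint law. Matching answer shares alone gives no such protection, since for $\ell=1$ a twin with $\log k$ nats can reach the upper end of the bracket (Appendix A.4).

## 5 THE CEILING OF A GIVEN POPULATION

Theorem 2 takes the supremum over populations. When information is bounded, the ceiling of each population can also be found.

Let $\psi(y)\in\mathbb R^{kd}$ stack the indicator vectors of the $d$ answers, scaled by $d^{-1/2}$ to unit length. The matrix $\Gamma=\mathbb E\,\psi(Y)\psi(Y)^\top$ holds the answer shares and two-way tables of one wave, divided by $d$. Let $\Lambda_m$ be the sum of its $m$ largest eigenvalues.

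**Theorem 3** (One wave suffices)**.** *Under Assumption 1, let $2\le m\le d$. Then $\Lambda_m\le a+m/d$, and every twin satisfies*

$$\mathrm{acc}\le\Lambda_m+\frac{\varepsilon_2}2+m^{-1/4}+\frac{2(I+\log2)}{\log m}.$$

*Some $d$-faithful twin has $I\le m\log(3\sqrt m)$ and $\mathrm{acc}\ge\Lambda_m-m/d-1/m$.*

*Consequently, let a population answer an infinite list of items and take any orders $2\le\ell_d\le d$. If $A_d(I)$ is the supremum of the accuracy of $\ell_d$-faithful twins with information at most $I$ on the first $d$ items, then*

$$\lim_{I\to\infty}\limsup_{d\to\infty}A_d(I)=\lim_{m\to\infty}\limsup_{d\to\infty}\Lambda_m.$$

The limit is the part of retest agreement carried by structure that many items share. It is the same for every order of faithfulness from two upward, and computing it needs no retest. Appendix B gives the proof.

## 6 DISCUSSION

**Implications.** The right benchmark for a twin depends on what else it must do. A pure predictor may use the whole bracket. A twin that must reproduce the population, and whose information is small against $\ell\log(ed/\ell)$, cannot substantially exceed retest agreement. For such a twin the appropriate reference may be lower still, as Theorem 3 shows. Accuracy should therefore be reported together with the distortion of cross-tables.

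**Limitations.** We do not treat drift, memory of earlier answers or sampling error. The populations behind Theorem 2 come from error-correcting codes, and real populations may have lower ceilings. The error in Theorem 1 is too large to be useful at 100 items, where Proposition 1 is the relevant bound. Outside the cases of Theorem 2 we find the order of the information needed to beat the retest, but not the exact curve.

**Conclusion.** Under stable propensities, a faithful twin beats the retest only with enough information about its person. For many binary items and tables of low order, $F$ gives the exact rate of exchange across the whole bracket.

## A PROOFS FOR SECTION 4

Since $\mathrm{acc}=\frac1d\sum_i\mathbb E\langle q_i,\pi_i\rangle$, every quantity in our statements depends only on the laws of $(\theta,Y)$ and $(\theta,\hat Y)$. We may therefore take the whole vectors $Y$ and $\hat Y$ to be independent given $\theta$.

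### A.1 The curve

**Lemma 1.** *For $\kappa,\lambda\in[0,1]$,*

$$F(\kappa,\lambda)=\inf_{0<p<1}\frac{\kappa+p^2-(1-\lambda)\min\{p,1-p\}^2}{2p}.$$

*In particular $\kappa+\lambda(\sqrt\kappa-\kappa)\le F(\kappa,\lambda)\le\kappa+\lambda/4$.*

*Proof.* The fraction equals

$$\frac\kappa{2p}+\frac{\lambda p}2\quad\text{for }p\le\tfrac12,\qquad 1-\lambda+\frac{\kappa+\lambda-1}{2p}+\frac{\lambda p}2\quad\text{for }p\ge\tfrac12.$$

For $\lambda=0$ its minimum is $\kappa$, at $p=1/2$. For $\lambda>0$, the signs of the two derivatives place the infimum at $p=\sqrt{\kappa/\lambda}$, $p=1/2$ and $p=\sqrt{(\kappa+\lambda-1)/\lambda}$ in the three cases that define $F$, with 0 and 1 read as limits. Substitution gives $F$.

The upper bound is the value at $p=1/2$. As an infimum of affine functions, $F$ is concave in $\lambda$, which gives the lower bound. □

### A.2 Entropy of random vectors

A *state* is a positive semidefinite matrix of trace one, and its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. For a state on $\mathbb R^n\otimes\mathcal K$, the conditional entropy is $R(\rho)=S(\rho)-S(\operatorname{tr}_1\rho)$, where $\operatorname{tr}_1$ is the partial trace over $\mathbb R^n$. We use four standard facts.

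- **(S1)** For states $\rho,\rho'$ and $s\in[0,1]$, the difference $S(s\rho+(1-s)\rho')-sS(\rho)-(1-s)S(\rho')$ lies in $[0,\log2]$. Also $S(\rho\otimes\rho')=S(\rho)+S(\rho')$ (Nielsen & Chuang, 2000, Chapter 11).
- **(S2)** $R$ is concave, is at most $\log n$, and does not decrease when a tensor factor of $\mathcal K$ is traced out (Lieb & Ruskai, 1973).
- **(S3)** If the state $\beta$ is a function of $\hat Y$, then $S(\mathbb E\beta)-\mathbb E\,S(\mathbb E[\beta\mid\theta])\le I(\theta;\hat Y)$. This is monotonicity of relative entropy (Lindblad, 1975), averaged over $\theta$.
- **(S4)** States in dimension $D$ satisfy $|S(\rho)-S(\rho')|\le\tau\log D+\log2$, where $\tau$ is the maximum of $\operatorname{tr}P(\rho-\rho')$ over orthogonal projections $P$ (Audenaert, 2007).

Extend $R$ to all positive semidefinite matrices by $R(sM)=sR(M)$ for $s\ge0$. Then

$$0\le R(M+M')-R(M)-R(M')\le\operatorname{tr}(M+M')\log2.\tag{2}$$

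The lower bound is concavity. The upper bound follows from (S1), applied to the matrices and to their partial traces.

For a finite family $\mathcal B$ of random unit vectors in $\mathbb R^n$, put $\beta(\mathcal B)=\bigotimes_{x\in\mathcal B}xx^\top$, with $\beta(\emptyset)=1$. For a bounded random positive semidefinite $n\times n$ matrix $W$, define

$$V(W\mid\mathcal B)=\mathbb E\operatorname{tr}W\cdot\log n-R\big(\mathbb E[W\otimes\beta(\mathcal B)]\big),$$

$$R_\theta(W\mid\mathcal B)=\mathbb E\,R\big(\mathbb E[W\otimes\beta(\mathcal B)\mid\theta]\big).$$

Both are positively homogeneous in $W$. Informally, $V$ measures how much $\mathcal B$ and the population law reveal about the direction of $W$.

**Lemma 2.**

*(a) $0\le V(W\mid\mathcal B)\le\mathbb E\operatorname{tr}W\cdot\log n-R_\theta(W\mid\mathcal B)$. Adding a vector to $\mathcal B$ does not decrease $V$ and does not increase $R_\theta$.*

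*(b) If $W_1,W_2\succeq0$ are bounded and $W\preceq W_1+W_2+\frac2n\mathrm{Id}$, then*

$$V(W\mid\mathcal B)\le V(W_1\mid\mathcal B)+V(W_2\mid\mathcal B)+\big(\mathbb E\operatorname{tr}(W_1+W_2)+2\big)\log2.$$

*(c) If $\Pi=\Pi(\theta)$ is an orthogonal projection of rank at least $n-1$, then*

$$\big|R_\theta(W\mid\mathcal B)-R_\theta(\Pi W\Pi\mid\mathcal B)\big|\le\mathbb E\operatorname{tr}W\cdot\log2.$$

*Proof.* Part (a) follows from (S2) and Jensen's inequality.

For (b), suppress $\mathcal B$ and let $W'=W_1+W_2+\frac2n\mathrm{Id}$. Nonnegativity and the upper bound in (2) give

$$V(W)\le V(W)+V(W'-W)\le V(W')+\mathbb E\operatorname{tr}W'\cdot\log2.$$

The lower bound in (2) gives $V(W')\le V(W_1)+V(W_2)+V(\frac2n\mathrm{Id})$. The last term is zero because entropy is additive on products.

For (c), fix $\theta$. Let $M=\mathbb E[W\otimes\beta(\mathcal B)\mid\theta]$ and $U=(2\Pi-\mathrm{Id})\otimes\mathrm{Id}$. Then

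$$\bar M:=\tfrac12M+\tfrac12UMU=M_1+M_0,$$

where $M_1=\mathbb E[\Pi W\Pi\otimes\beta(\mathcal B)\mid\theta]$ and $M_0$ is defined likewise with $\mathrm{Id}-\Pi$. Since $U$ acts orthogonally on the first factor, $R(UMU)=R(M)$. Since $\mathrm{Id}-\Pi$ has rank at most one, $M_0=(\mathrm{Id}-\Pi)\otimes K$ for some $K\succeq0$, and so $R(M_0)=0$. By (2), both $R(\bar M)-R(M)$ and $R(\bar M)-R(M_1)$ lie in $[0,\operatorname{tr}M\cdot\log2]$. Subtract and average over $\theta$. □

### A.3 Proof of Theorem 1

**Encoding.** Fix $p\in(0,1)$. Let $b=\lfloor d/r\rfloor$ and $n=2b$, so that $n\ge d/r\ge2$. A *design* consists of disjoint blocks $B_1,\dots,B_r$ of $b$ items each and a bijection $\omega$ from $[k]$ to the $k$-th roots of unity, viewed in $\mathbb R^2$. Define the unit vectors

$$y_t=b^{-1/2}\big(\omega(Y_i)\big)_{i\in B_t},\qquad\hat y_t=b^{-1/2}\big(\omega(\hat Y_i)\big)_{i\in B_t}$$

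in $\mathbb R^n$, and put

$$u_t=\mathbb E[y_t\mid\theta],\qquad z_t=u_t-p\hat y_t,\qquad Z_t=\mathbb E\|z_t\|^2.$$

For uniformly random $\omega$, the inner product $\langle\omega(j),\omega(j')\rangle$ has mean $(k\mathbf 1[j=j']-1)/(k-1)$. Over a uniformly random design, $\mathbb E\|u_t\|^2$ therefore averages to $\kappa$ and $\mathbb E\langle u_t,\hat y_t\rangle$ to $c$. Hence each $Z_t$ averages to

$$Z=\kappa-2pc+p^2.\tag{3}$$

Fix a design until the last step. For a family $\mathcal B$, let $\Phi(\mathcal B)=|\mathcal B|\log n-S(\mathbb E\beta(\mathcal B))$. This quantity is nonnegative, does not depend on the order of the family, and satisfies

$$\Phi(\mathcal B\cup\{x\})=\Phi(\mathcal B)+V(xx^\top\mid\mathcal B).\tag{4}$$

Write $\Phi_Y=\Phi(y_1,\dots,y_r)$, $\hat\Phi=\Phi(\hat y_1,\dots,\hat y_r)$ and $\hat y_{<t}=\{\hat y_s:s<t\}$. The numbers $h_t=R_\theta(\hat y_t\hat y_t^\top\mid\hat y_{<t})$ telescope to

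$$\sum_th_t=\hat S:=\mathbb E\,S\big(\mathbb E[\beta(\hat y_1,\dots,\hat y_r)\mid\theta]\big)\ge0.$$

**One exchange.** For $T\subseteq[r]$, let $\mathcal B_t=\{\hat y_s:s\in T,\ s<t\}\cup\{y_s:s>t\}$. We claim that

$$(1-p)\Big[V(y_ty_t^\top\mid\mathcal B_t)-p\,V(\hat y_t\hat y_t^\top\mid\mathcal B_t)\Big]\le Z_t\log(4n)-p^2h_t+2\log2.\tag{5}$$

By Assumption 1, the covariance $N_t$ of $y_t$ given $\theta$ is block diagonal, with $2\times2$ blocks of trace at most $1/b$. Thus $N_t\preceq\frac2n\mathrm{Id}$. Given $\theta$, the vector $y_t$ is independent of $\mathcal B_t$, so

$$V(y_ty_t^\top\mid\mathcal B_t)=V(u_tu_t^\top+N_t\mid\mathcal B_t).$$

Since $u_t=p\hat y_t+z_t$, convexity of the square gives $u_tu_t^\top\preceq p\,\hat y_t\hat y_t^\top+z_tz_t^\top/(1-p)$. Lemma 2(b) now yields

$$V(y_ty_t^\top\mid\mathcal B_t)-p\,V(\hat y_t\hat y_t^\top\mid\mathcal B_t)\le\frac{V(z_tz_t^\top\mid\mathcal B_t)}{1-p}+\Big(p+2+\frac{Z_t}{1-p}\Big)\log2.\tag{6}$$

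Given $\theta$, the human vectors in $\mathcal B_t$ are independent of $(z_t,\hat Y)$. They contribute a tensor factor that can be removed without changing $R_\theta(z_tz_t^\top\mid\mathcal B_t)$. Adding the missing $\hat y_s$ with $s<t$ and using Lemma 2(a), we obtain

$$V(z_tz_t^\top\mid\mathcal B_t)\le Z_t\log n-R_\theta(z_tz_t^\top\mid\hat y_{<t}).$$

Let $\Pi$ project onto the orthogonal complement of $u_t$, which is a function of $\theta$. Then $\Pi z_t=-p\,\Pi\hat y_t$, and two applications of Lemma 2(c) give

$$R_\theta(z_tz_t^\top\mid\hat y_{<t})\ \ge\ p^2R_\theta(\Pi\hat y_t\hat y_t^\top\Pi\mid\hat y_{<t})-Z_t\log2\ \ge\ p^2h_t-(p^2+Z_t)\log2.$$

Insert the last two displays in (6) and multiply by $1-p$. Since $p^2+(1-p)(p+2)=2-p\le2$, this proves (5).

**All exchanges.** Let $T$ contain each index independently with probability $p$. For $0\le t\le r$, let

$$\mathcal C_t=\{\hat y_s:s\in T,\ s\le t\}\cup\{y_s:s>t\}.$$

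Then $\mathcal C_{t-1}=\mathcal B_t\cup\{y_t\}$. The family $\mathcal C_t$ equals $\mathcal B_t\cup\{\hat y_t\}$ if $t\in T$ and $\mathcal B_t$ otherwise, and $\mathcal B_t$ does not depend on whether $t\in T$. By (4), $\mathbb E_T[\Phi(\mathcal C_{t-1})-\Phi(\mathcal C_t)]$ is therefore the average over $T$ of the square bracket in (5).

At one end, $\Phi(\mathcal C_0)=\Phi_Y$. At the other, (4) and Lemma 2(a) give

$$\mathbb E_T\Phi(\mathcal C_r)=p\sum_t\mathbb E_TV\big(\hat y_t\hat y_t^\top\mid\{\hat y_s:s\in T,\ s<t\}\big)\le p\sum_tV(\hat y_t\hat y_t^\top\mid\hat y_{<t})=p\,\hat\Phi.$$

Averaging (5) over $T$ and summing over $t$ thus gives

$$(1-p)(\Phi_Y-p\hat\Phi)+p^2\hat S\le\log(4n)\sum_tZ_t+2r\log2.\tag{7}$$

**Faithfulness and information.** Each entry of $\beta(y_1,\dots,y_r)$ depends on at most $2r\le\ell$ answers. For every orthogonal projection $P$, the function $\operatorname{tr}P\beta(y_1,\dots,y_r)$ takes values in $[0,1]$, so it is a score of order $\ell$. By (S4) in dimension $n^r$,

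$$\Phi_Y\ge\hat\Phi-\varepsilon_\ell\,r\log n-\log2.$$

Substituting in (7),

$$(1-p)^2\hat\Phi+p^2\hat S\le\log(4n)\sum_tZ_t+\varepsilon_\ell\,r\log n+3r\log2.\tag{8}$$

By (S3), $\hat\Phi+\hat S\ge r\log n-I$. Both terms are nonnegative and $n\ge d/r$, so $\hat\Phi+\hat S\ge(1-\lambda)r\log n$. The left side of (8) is therefore at least $\mu r\log n$, where $\mu=(1-\lambda)\min\{p,1-p\}^2\le1/4$.

Average over designs with (3), divide by $r$, and add the inequality $\mu\log4\le\frac12\log2$. The result is

$$\mu\log(4n)\le Z\log(4n)+\varepsilon_\ell\log n+\tfrac72\log2.$$

As $\frac72\log2<\frac52$, we get $\mu\le Z+\delta$, which is (1). It holds for every $p\in(0,1)$, so Lemma 1 gives $c\le F(\kappa+\delta,\lambda)$ when $\kappa+\delta\le1$. Otherwise $c\le1=F(1,\lambda)$. The second inequality of the theorem also follows from Lemma 1. □

### A.4 Populations that attain the curve

Call a random $\xi\in[k]^d$ *$\ell$-wise uniform* if any $\ell$ of its coordinates are independent and uniform.

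**Lemma 3.** *If an $\ell$-wise uniform $\xi$ with $H(\xi)\le H$ exists, then for all $\kappa\in[0,1]$ and $I\ge\log3$,*

$$C_{k,d,\ell}(\kappa,I)\ge F(\kappa,\lambda),\qquad\lambda=\min\{1,(I-\log3)/H\}.$$

*Proof.* For $s\in[0,1]$ and $\gamma\in[0,1-\lambda]$, take three types of persons.

1. With probability $\lambda$, the person draws $\xi$ once. Each answer to item $i$ is $\xi_i$ with probability $s$ and uniform otherwise. The twin answers $\xi$.
2. With probability $\gamma$, the person and the twin always choose the first option.
3. Otherwise, the person and the twin answer uniformly and independently.

The state $\theta$ records the type and, for type 1, the vector $\xi$. Assumption 1 holds, and the information is at most $H(\theta)\le\log3+\lambda H\le I$.

Within type 1, any $\ell$ answers are independent and uniform for both the person and the twin. Within the other types the two laws coincide. Hence the twin is $\ell$-faithful.

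The corrected retest agreement is $\gamma+\lambda s^2$, and the corrected accuracy is $\gamma+\lambda s$. If $\lambda=0$, take $\gamma=\kappa$. Otherwise, in the three cases that define $F$, take $(\gamma,s)$ equal to

$$\big(0,\sqrt{\kappa/\lambda}\big),\qquad\big(\kappa-\lambda/4,\ \tfrac12\big),\qquad\big(1-\lambda,\sqrt{(\kappa+\lambda-1)/\lambda}\big).$$

Each choice is admissible and gives agreement $\kappa$ and accuracy $F(\kappa,\lambda)$. □

With type 1 alone, the twin has $c=\sqrt\kappa$ and $I=H(\xi)$. For $\ell=1$, the vector $\xi$ can repeat one uniform option, so $\log k$ nats suffice. For $\ell\ge2$ and $\kappa=1/4$, Theorem 1 gives $H(\xi)\ge r\log(d/r)-10r$, the special case mentioned in Section 2.

**Lemma 4** (Known constructions)**.** *For $2\le\ell\le d$, there are $\ell$-wise uniform vectors with entropy at most*

*(a) $\lfloor\ell/2\rfloor\log(2d)+\log2$ if $k=2$;*

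*(b) $\log(k^2d)$ if $k$ is a prime power and $\ell=2$;*

*(c) $2(\log_2k)\,\ell\log(ed/\ell)$ for every $k$.*

*Proof.* For $2r+1\le2^m-1$, Alon et al. (1986) construct $2^m-1$ bits that are $(2r+1)$-wise uniform on a space of size $2\cdot2^{mr}$. Take $r=\lfloor\ell/2\rfloor$ and the least $m$ with $2^m-1\ge d$. Then $2r+1\le2^m-1$ by parity and $2^m\le2d$, which gives (a).

For a prime power $q$, let $N=\sum_{j<\ell}\binom{d-1}j(q-1)^j$. If $q^m>N$, there is an $m\times d$ matrix over $\mathbb F_q$ in which any $\ell$ columns are linearly independent (Varshamov, 1957). A uniform combination of its rows is $\ell$-wise uniform, and for the least such $m$ its entropy is at most $\log(qN)$. For $\ell=2$ we have $N\le qd$, which gives (b).

In general $qN\le q^\ell(ed/\ell)^\ell$. Factor $k$ into at most $\log_2k$ primes and combine independent vectors for the factors. The entropy is at most $\ell\log k+(\log_2k)\,\ell\log(ed/\ell)$, which gives (c). □

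*Proof of Theorem 2.* In both cases $\log(d/r)\sim\log d$, and $\delta\to0$ for faithful twins. Theorem 1 and the continuity of $F$ bound the upper limit. Lemma 4(a) or (b) supplies $H\sim r\log d$, so Lemma 3 gives the matching lower limit. □

### A.5 All orders of faithfulness

*Proof of Proposition 1.* Fix distinct items $i_1,\dots,i_\ell$. For $y\in[k]^d$, let $v_t(y)$ be the conditional distribution of $\hat Y_{i_t}$ given $\hat Y_{i_s}=y_{i_s}$ for all $s<t$, taken to be uniform on null events. Let $w_t$ be the conditional distribution of $\hat Y_{i_t}$ given $\theta$ and $\hat Y_{i_1},\dots,\hat Y_{i_{t-1}}$.

A vector $x$ with coordinate sum zero has $\|x\|^2\le\frac12\|x\|_1^2$. Pinsker's inequality and the chain rule therefore give

$$\sum_t\mathbb E\|w_t-v_t(\hat Y)\|^2\le\sum_tI(\theta;\hat Y_{i_t}\mid\hat Y_{i_1},\dots,\hat Y_{i_{t-1}})\le I.$$

Both $q_{i_t}$ and $v_t(\hat Y)$ are conditional expectations of $w_t$, so

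$$\sum_t\mathbb E\|q_{i_t}\|^2\le\sum_t\mathbb E\|w_t\|^2\le\sum_t\mathbb E\|v_t(\hat Y)\|^2+I.$$

The function $f_t(y)=2\,v_t(y)_{y_{i_t}}-\|v_t(y)\|^2$ takes values in $[-1,1]$ and depends on at most $\ell$ answers. For the twin, $\mathbb Ef_t(\hat Y)=\mathbb E\|v_t(\hat Y)\|^2$. For the person, Assumption 1 gives

$$\mathbb Ef_t(Y)=\mathbb E\big[2\langle v_t(Y),\pi_{i_t}\rangle-\|v_t(Y)\|^2\big]\le\mathbb E\|\pi_{i_t}\|^2.$$

Hence $\mathbb E\|v_t(\hat Y)\|^2\le\mathbb E\|\pi_{i_t}\|^2+2\varepsilon_\ell$. Averaging over the choice of items,

$$\frac1d\sum_i\mathbb E\|q_i\|^2\le a+\frac I\ell+2\varepsilon_\ell.$$

The identity $2\langle q_i,\pi_i\rangle+\|q_i-\pi_i\|^2=\|q_i\|^2+\|\pi_i\|^2$ completes the proof. □

*Proof of Corollary 1.* Write $C=C_{k,d,\ell}(\kappa,I)$, $L=\log(ed/\ell)$ and $x=I/(\ell L)$.

Since $k/(k-1)\le2$, Proposition 1 gives $C-\kappa\le xL$. Since $r\ge\ell/3$ and $\log(d/r)\ge\log(2d/\ell)\ge L\log2$, Theorem 1 gives $C-\kappa\le2x+4/L$. As $\min\{xL,4/L\}\le2\sqrt x$, the two bounds imply

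$$C-\kappa\le2x+2\sqrt x.$$

In the other direction, Lemmas 1, 3 and 4(c) give

$$C-\kappa\ge(\sqrt\kappa-\kappa)\min\Big\{1,\frac{I-\log3}{2(\log_2k)\,\ell L}\Big\}\ge0.$$

Because $\ell L\ge\log(ed)\to\infty$, these bounds show that $C\to\kappa$ exactly when $x\to0$. □

## B PROOF FOR SECTION 5

*Proof of Theorem 3.* Let $u=\mathbb E[\psi(Y)\mid\theta]$ and $\hat\psi=\psi(\hat Y)$. Then $a=\mathbb E\|u\|^2$ and $\mathrm{acc}=\mathbb E\langle u,\hat\psi\rangle$. By Assumption 1, $\Gamma=\mathbb E\,uu^\top+N$, where $N$ is block diagonal and $0\preceq N\preceq\mathrm{Id}/d$. Let $P$ project onto $m$ leading eigenvectors of $\Gamma$, and put $Q=\mathrm{Id}-P$. Then

$$\Lambda_m-m/d\le\mathbb E\|Pu\|^2\le\Lambda_m,\tag{9}$$

which gives $\Lambda_m\le a+m/d$.

**Upper bound.** The function $\|P\psi(y)\|^2$ is a score of order two, so $\mathbb E\|P\hat\psi\|^2\le\Lambda_m+\varepsilon_2$. With (9), this gives $\mathbb E\langle Pu,P\hat\psi\rangle\le\Lambda_m+\varepsilon_2/2$.

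The rest of the accuracy is the mean of $g=\langle Qu,\hat\psi\rangle\le1$. Since $\operatorname{tr}\Gamma=1$, we have $Q\,\mathbb E[uu^\top]\,Q\preceq Q\Gamma Q\preceq\mathrm{Id}/m$. Under the product of the marginal laws of $\theta$ and $\hat Y$, the mean of $g^2$ is thus at most $1/m$. The event $E=\{g>m^{-1/4}\}$ then has probability at most $m^{-1/2}$ under that product law. Data processing for relative entropy, applied to the indicator of $E$, gives under the joint law

$$I\ge\tfrac12\Pr(E)\log m-\log2.$$

Hence $\mathbb Eg\le m^{-1/4}+2(I+\log2)/\log m$, which proves the upper bound.

**Lower bound.** By the usual volume estimate, the unit ball in the range of $P$ has an $m^{-1/2}$-net of at most $(3\sqrt m)^m$ points. Let the persona $X$ be the net point nearest to $Pu$. Let the twin draw $\hat Y$, with fresh randomness, from the conditional law of $Y$ given $X$.

This twin has the same law as $Y$, and $I\le H(X)\le m\log(3\sqrt m)$. Its accuracy is

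$$\mathbb E\big\|\mathbb E[u\mid X]\big\|^2\ge\mathbb E\big\|\mathbb E[Pu\mid X]\big\|^2\ge\mathbb E\|Pu\|^2-\mathbb E\|Pu-X\|^2\ge\Lambda_m-\frac md-\frac1m.$$

**The limit.** The outer limits exist because $A_d(I)$ is nondecreasing in $I$ and $\Lambda_m$ in $m$. For fixed $I$, let $d\to\infty$ and then $m\to\infty$ in the upper bound, with $\varepsilon_2=0$. For fixed $m$ and $I\ge m\log(3\sqrt m)$, let $d\to\infty$ in the lower bound, and then let $m\to\infty$. The two resulting inequalities give the identity. □
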